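# A SHORT PROOF OF GILBERT'S LIMIT THEOREM FOR MAXIMUM LIKELIHOOD ESTIMATES IN SEMIPARAMETRIC BIASED SAMPLING MODELS

Claude

*Autonomous unpublished manuscript*

Gilbert [*Ann. Statist.* **28** 151–194 (2000)] studied $s$ samples drawn from an unknown distribution $G$ through weight functions indexed by a parameter $\theta\in\mathbb R^d$, one weight being constant. His main theorem states that the joint maximum likelihood estimator $(\hat\theta_n,\mathbb G_n)$ is asymptotically linear, Gaussian and efficient. We give a short proof under a weaker set of hypotheses. We assume that $\hat\theta_n$ is consistent, that the scores of the weights are square integrable, nondegenerate and uniformly Hölder in $\theta$, and that the indexing functions, after reweighting, form a Donsker class with a square-integrable envelope. The proof linearizes the explicit likelihood for the sample labels, and one inner product identity then gives efficiency. Any positive Hölder exponent suffices, and neither second derivatives nor bounded weights are needed.

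*AMS subject classifications.* Primary 62G20; secondary 62F12, 60F17.

*Key words and phrases.* Biased sampling, density ratio model, Donsker class, efficient influence function, multinomial logistic regression.

## 1. Introduction: the biased sampling model and Gilbert's theorem

Let $G$ be an unknown probability measure on a measurable space $\mathbf Y$, and let $\theta$ be an unknown point of an open set $\Theta\subset\mathbb R^d$. An observation from stratum $i\in\{1,\dots,s\}$, $s\ge2$, has law

$$
dF_i(y,\theta,G)=\frac{w_i(y,\theta)}{W_i(\theta,G)}\,dG(y),\qquad W_i(\theta,G)=\int w_i(y,\theta)\,dG(y). \tag{1.1}
$$

The weights are known nonnegative measurable functions, and $0<W_i(\theta,G)<\infty$ on $\Theta$. The last weight is constant, and we scale it so that $w_s\equiv1$. Write $(\theta_0,G)$ for the true parameter and $F_i=F_i(\cdot,\theta_0,G)$, so that $F_s=G$.

The data are pairs $X_k=(I_k,Y_k)$, $k\le n$, of which $n_i=n\lambda_{ni}$ carry the label $i$. Given positive $\lambda_1,\dots,\lambda_s$ summing to 1, we allow two designs:

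- The $X_k$ are i.i.d. with law $P(i,dy)=\lambda_iF_i(dy)$.
- The labels are fixed, $\lambda_{ni}\to\lambda_i$ at any rate, and the $Y_k\sim F_{I_k}$ are independent.

EXAMPLE 1.1 (Exponential tilts). The weights $w_i(y,\theta)=\exp\{\theta^Tq_i(y)\}$, with $q_s=0$, describe logistic regression under case-control sampling. They also give the vaccine trial models of Gilbert, Lele and Vardi (1999).

Vardi (1985) and Gill, Vardi and Wellner (1988) treated known weights. For unknown $\theta$, the main result is Theorem 5.4 of Gilbert (2000). Its proof differentiates an implicitly defined profile likelihood and verifies a Master theorem by means of a Fréchet derivative and the Jain–Marcus theorem. It then invokes the limit theorem of Gill, Vardi and Wellner. Efficiency comes from a comparison with bounds computed from a Fredholm equation and an inverse information operator. We know of no other proof at this generality.

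Shorter arguments exist for special cases, and we borrow from them. The logistic form of the likelihood is due to Anderson (1972) and Prentice and Pyke (1979); see also Geyer (1994) and Qin (1998). Breslow, Robins and Wellner (2000) use it to prove efficiency of case-control logistic regression. Hirose and Lee (2012) obtain the efficient information for $\theta$ as a Schur complement in a reparametrized multisample model.

For exponential tilts, the estimated distributions are analyzed through this likelihood by Qin and Zhang (1997), Lu (2007), Chen and Liu (2013) and Zhuang, Yang and Chen (2025). The closest work is Ma, Zhuang and Liu (2026), on two samples, exponential tilts and compact support. They center their expansions at the actual sampling fractions, as we do, and prove a process limit and efficiency for a transport functional. Our contribution is a short argument that covers nonlinear and unbounded weights, general Donsker classes and joint efficiency together.

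**1.1. Maximum likelihood estimation.** Let $\mathbb P_n$ and $\mathbb F_n$ be the empirical measures of the $X_k$ and of the $Y_k$. For $\eta=(\theta,\beta)\in\Theta\times\mathbb R^{s-1}$, with $\beta_s=0$, put

$$
p_i(y,\eta)=\frac{e^{\beta_i}w_i(y,\theta)}{\sum_je^{\beta_j}w_j(y,\theta)},\qquad \ell_n(\eta)=\mathbb P_n\log p_I(Y,\eta).
$$

Let $\hat\eta_n=(\hat\theta_n,\hat\beta_n)$ maximize $\ell_n$. The likelihood equations for $\beta$ read $\mathbb F_np_i(\cdot,\hat\eta_n)=\lambda_{ni}$. Hence

$$
d\mathbb G_n=\lambda_{ns}^{-1}\,p_s(\cdot,\hat\eta_n)\,d\mathbb F_n \tag{1.2}
$$

is a probability measure. The substitution $e^{\beta_i}=\lambda_{ni}/(\lambda_{ns}V_i)$ shows that $(\hat\theta_n,\mathbb G_n)$ is the estimator defined by Gilbert's (1.11) and (1.15).

It is also the maximum likelihood estimator. Indeed, each law $\lambda_{ni}F_i(dy,\theta,G)$ factors into some $p_i(y,\eta)$ and a marginal for $Y$. The likelihoods of the two factors are at most those of $\hat\eta_n$ and $\mathbb F_n$, and $(\hat\theta_n,\mathbb G_n)$ attains both bounds.

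Section 2 gives the notation and conditions. The information bounds are stated in Section 3 and the limit theorem in Section 4. Section 5 returns to Example 1.1, Section 6 contains the proofs, and Section 7 lists two further problems.

## 2. Preliminaries

Our approach keeps $\beta$ as a free parameter instead of profiling it out. Then $\ell_n$ is an ordinary conditional log likelihood, whose score is centered when $\beta$ is matched to the actual sampling fractions. By (1.2), $\mathbb G_n$ is an explicit function of $\hat\eta_n$ and $\mathbb F_n$. Its influence function is therefore a function of $Y$ plus a linear combination of conditional scores. These two parts are orthogonal, which gives the covariance and efficiency at once.

**2.1. Notation.** Let $\bar F=\sum_i\lambda_iF_i$ and

$$
\tilde w_i=\frac{w_i(\cdot,\theta_0)}{W_i(\theta_0,G)},\qquad r=\Big(\sum_i\lambda_i\tilde w_i\Big)^{-1},\qquad r_i=\lambda_i\tilde w_ir .
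$$

Thus $dG=r\,d\bar F$, $0<r\le1/\lambda_s$ and $r_i(y)=P(I=i\mid Y=y)$.

Define $\eta_0=(\theta_0,\beta_0)$ by $e^{\beta_{0i}}=\lambda_i/\{\lambda_sW_i(\theta_0,G)\}$, so that $p_i(\cdot,\eta_0)=r_i$. Let $P_n$ and $\eta_n=(\theta_0,\beta_n)$ be $P$ and $\eta_0$ with each $\lambda_i$ replaced by $\lambda_{ni}$. Then

$$
P_n(I=i\mid Y=y)=p_i(y,\eta_n),\qquad \eta_n\to\eta_0. \tag{2.1}
$$

Put $q_i(y,\theta)=\nabla_\theta\log w_i(y,\theta)$, with $q_i=0$ where $w_i=0$. Let $e_1,\dots,e_{s-1}$ be the unit vectors of $\mathbb R^{s-1}$, and let $e_s=0$. Define

$$
z_i(y,\theta)=\begin{pmatrix}q_i(y,\theta)\\ e_i\end{pmatrix},\qquad m(y,\eta)=\sum_ip_i(y,\eta)z_i(y,\theta).
$$

Then $z_s=0$ and $\nabla_\eta p_i=p_i(z_i-m)$. An omitted parameter in $q_i$, $z_i$ or $m$ is $\theta_0$ or $\eta_0$. Finally, set

$$
Z=z_I(Y),\qquad S=Z-m(Y)=Z-E(Z\mid Y),\qquad J=P(SS^T),\qquad \bar h=h-Gh .
$$

Block subscripts 1 and 2 refer to $\theta$ and $\beta$. Probabilities and expectations are outer ones where necessary.

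**2.2. Conditions.** Let $\mathbf H$ be a class of measurable functions on $\mathbf Y$.

**(C1)** On a ball $B$ centered at $\theta_0$, each $w_i(y,\cdot)$ is either identically zero or positive and continuously differentiable. For some $K<\infty$ and $\alpha>0$,

$$
\sup_y|q_i(y,\theta)-q_i(y,\theta')|\le K|\theta-\theta'|^\alpha,\qquad \theta,\theta'\in B.
$$

**(C2)** $q_j\in L_2(F_i)$ for all $i,j$.

**(C3)** For no $b\ne0$ is $b^Tq_I(Y)$ almost surely a function of $I$ under $P$.

**(C4)** $\{hr:h\in\mathbf H\}$ is $F_i$-Donsker for every $i$, and $\mathbf H$ has an envelope $h_e$ with $G(h_e^2r)<\infty$.

**(C5)** With probability tending to one a maximizer $\hat\eta_n$ exists, and $\hat\theta_n\to_p\theta_0$.

By (C1) and (C2), there is $L\in L_2(\bar F)$ with $|z_i(y,\theta)|\le L(y)$ and $|m(y,\eta)|\le L(y)$ whenever $\theta\in B$.

## 3. Information bounds

We work in the i.i.d. model with $\lambda_1,\dots,\lambda_s$ known. The tangent set is generated by the paths $\theta_0+tb$, $dG_t=(1+tc)\,dG$, with $c$ bounded and $Gc=0$.

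**THEOREM 3.1 (Efficient influence functions).** *Assume* (C1)–(C3). *Then $J$ is positive definite. The efficient influence functions for $\theta$, and for $Gh$ when $G(h^2r)<\infty$, are*

$$
\tilde l_\theta=[J^{-1}S]_1,\qquad \tilde l_h=\bar h(Y)r(Y)-G(\bar hm)^TJ^{-1}S. \tag{3.1}
$$

*They have conditional mean zero given $I$, and*

$$
\begin{aligned}
P(\tilde l_\theta\tilde l_\theta^T)&=[J^{-1}]_{11},\\
P(\tilde l_\theta\tilde l_h)&=-[J^{-1}G(\bar hm)]_1,\\
P(\tilde l_{h_1}\tilde l_{h_2})&=G(\bar h_1\bar h_2r)+G(\bar h_1m)^TJ^{-1}G(\bar h_2m).
\end{aligned}\tag{3.2}
$$

The next proposition serves only to translate (3.2) into Gilbert's notation. Let $\tilde w=(\tilde w_1,\dots,\tilde w_s)^T$, $\lambda=(\lambda_1,\dots,\lambda_s)^T$ and $\Lambda=\operatorname{diag}(\lambda)$. Let $M^-$ be a generalized inverse of $M=\Lambda^{-1}-G(r\tilde w\tilde w^T)$. Put

$$
\phi=\sum_ir_iq_i,\qquad \phi^\star=\sum_ir_i(q_i-F_iq_i),\qquad \xi=r\tilde w-G(r\tilde w),
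$$

and let $A$ have columns $F_i(q_i-\phi)$. Gilbert's correction term and information matrix are

$$
a_\star=\phi^\star-G\phi^\star+G(\phi^\star\tilde w^T)(M^-)^T\xi,\qquad \mathcal I=P(q_Iq_I^T-\phi\phi^T)-AM^-A^T .
$$

**PROPOSITION 3.1.** *Under the assumptions of Theorem* 3.1, *the three covariances in* (3.2) *equal $\mathcal I^{-1}$, $-\mathcal I^{-1}G(ha_\star)$ and*

$$
G(\bar h_1\bar h_2r)+G(\bar h_1r\tilde w^T)M^-G(\bar h_2r\tilde w)+G(h_1a_\star^T)\,\mathcal I^{-1}G(h_2a_\star).
$$

These are the entries of the covariance (5.7) in Gilbert (2000).

## 4. Asymptotic behavior of $(\hat\theta_n,\mathbb G_n)$

**THEOREM 4.1 (Asymptotic normality and efficiency).** *Assume* (C1)–(C5). *Under either design,*

$$
\sqrt n\begin{pmatrix}\hat\theta_n-\theta_0\\(\mathbb G_nh-Gh)_{h\in\mathbf H}\end{pmatrix}
=\frac1{\sqrt n}\sum_{k=1}^n\begin{pmatrix}\tilde l_\theta(X_k)\\(\tilde l_h(X_k))_{h\in\mathbf H}\end{pmatrix}+o_p(1)\ \Rightarrow\ \mathbb Z
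$$

*in $\mathbb R^d\times\ell^\infty(\mathbf H)$. The limit $\mathbb Z$ is tight, centered and Gaussian, with covariance* (3.2). *In the i.i.d. model, $(\hat\theta_n,\mathbb G_n)$ is asymptotically efficient.*

REMARK 4.1 (Gilbert's hypotheses). Theorem 4.1 and Proposition 3.1 contain Theorem 5.4 of Gilbert (2000), because its hypotheses imply ours.

- His (ii) and (viii) give (C1), with $\alpha>d/2$. If zero weights are allowed, (viii) bounds $\nabla_\theta\log w_i(y,\cdot)$ on $B$ wherever $w_i(y,\cdot)>0$. A weight that is positive at one point of $B$ is therefore positive throughout $B$.
- He assumes that the finite class of scores is Donsker for each $F_i$. This is (C2).
- His condition (I) asks that, for some $i$, no $b^T(q_i-a_\star)$ with $b\neq0$ be $F_i$-a.s. constant. If (C3) fails for $b$, then $b^T\phi^\star=0$ and hence $b^Ta_\star=0$ almost surely. So (I) fails for every $i$.
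- Condition (C4) is in his theorem. So is (C5), since he assumes the consistency of $\hat\theta_n$ through the hypotheses of his Proposition 5.1.

REMARK 4.2. We do not use Gilbert's second derivatives, his Donsker condition on the weights or his mixed moment condition on $h_e$ and the scores. Nor do we use the bounded weights assumed for his information bound for $G$. For $d\ge2$, the requirement $\alpha>d/2$ forces $q_i(y,\cdot)$ to be constant near $\theta_0$. Condition (C1) admits weights that are not log-linear in every dimension.

Gilbert derives consistency from concavity of the profile likelihood. The version needed in (C5) also follows from our argument.

**PROPOSITION 4.1 (Consistency of $\hat\theta_n$).** *Assume* (C1)–(C3) *and let $\Theta$ be convex. Then* (C5) *holds if, with probability tending to one, either*

(a) *$\ell_n$ is concave; or*

(b) *$\hat\eta_n$ exists, and $\ell_n^*(\theta)=\max_\beta\ell_n(\theta,\beta)$ is attained for each $\theta$ and is concave.*

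## 5. An application

EXAMPLE 5.1 (Example 1.1 continued). Consider exponential tilts with $\Theta$ convex, and suppose that (C2) and (C3) hold. Condition (C1) holds with $K=0$. Since $\ell_n$ is concave, Proposition 4.1(a) gives (C5).

Take $\mathbf Y$ Euclidean, and let $\mathbf H$ consist of the indicators of lower-left orthants. Then (C4) holds because $r$ is bounded. Theorem 4.1 gives the joint Gaussian limit of $\hat\theta_n$ and the estimated distribution function, and their efficiency in the i.i.d. model. The weights may be unbounded.

## 6. Proofs

**PROOF OF THEOREM 3.1.** Suppose $v^TS=0$ almost surely, where $v=(b,\kappa)$. Since $r_s>0$ and $z_s=0$, we get $v^Tm=0$, and so $v^TZ=b^Tq_I(Y)+\kappa^Te_I=0$ almost surely. By (C3), $b=0$, and then $\kappa=0$. Thus $J$ is positive definite. The formulas (3.2) follow because $S$ is orthogonal to every function of $Y$ in $L_2(P)$.

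Let $T$ be the closed subspace of $L_2(P)$ consisting of the functions

$$
g=v^TZ+c(Y)=v^TS+(v^Tm+c)(Y),\qquad v=(b,\kappa),\quad c\in L_2(\bar F).
$$

It contains the influence functions (3.1). The same orthogonality, with $dG=r\,d\bar F$, gives $P(Sg)=Jv$ and $P(\bar hrg)=G\{\bar h(v^Tm+c)\}$. Therefore

$$
P(\tilde l_\theta g)=b,\qquad P(\tilde l_hg)=G(\bar hc). \tag{6.1}
$$

Every function of $I$ belongs to $T$, with $b=0$ and $c$ constant. By (6.1), the influence functions thus lie in $T_0=\{g\in T:E(g\mid I)=0\}$.

Now take a path $(\theta_0+tb,G_t)$ as in Section 3. By (C1),

$$
w_i(y,\theta_0+u)=w_i(y,\theta_0)\exp\{u^Tq_i(y)+O(|u|^{1+\alpha})\}
$$

uniformly in $y$. Since $W_i$ is finite near $\theta_0$, the function $q_i$ has an exponential moment under $F_i$. Dominated convergence then shows that the path is differentiable in quadratic mean, with score

$$
g=b^Tq_I(Y)+c(Y)-E\{b^Tq_I(Y)+c(Y)\mid I\}.
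$$

The subtracted term vanishes at $I=s$, so $g=v^TZ+c(Y)$ with the same $b$ and $c$. These scores are dense in $T_0$, because bounded functions are dense in $L_2(\bar F)$.

Along the path, $\theta$ and $Gh$ have derivatives $b$ and $G(\bar hc)$. By (6.1), $\tilde l_\theta$ and $\tilde l_h$ represent these derivatives. As they lie in the tangent space $T_0$, they are the efficient influence functions. □

For the remaining asymptotic statements it suffices to treat fixed labels. Under i.i.d. sampling we condition on the labels, for which $\lambda_{ni}\to\lambda_i$ almost surely. Along a suitable subsequence of any subsequence, the hypotheses then hold conditionally for almost every label sequence. The limit law does not depend on the labels, so the conclusions hold unconditionally.

With fixed labels, $\mathbb P_n$ has mean $P_n$, and $P_n\le CP$ for a constant $C$. Write $\mathbb F_{ni}$ for the empirical measure of sample $i$, and put $\nu_n=\mathbb P_n-P_n$.

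If $f(y,t)$ is continuous in a Euclidean parameter $t$ and is dominated near $t_0$ by an $\bar F$-integrable function, then

$$
\mathbb F_n\sup_{|t-t_0|\le\delta_n}|f(\cdot,t)-f(\cdot,t_0)|\to_p0\qquad\text{for any random }\delta_n\to_p0. \tag{6.2}
$$

This follows from Markov's inequality with a fixed radius, and dominated convergence as the radius shrinks.

Put $f_h=\bar hr$. Under (C4), this class is Donsker for each $F_i$, since it differs from $\{hr\}$ by bounded multiples of $r$. It has the envelope $f_e=(h_e+Gh_e)r\in L_2(\bar F)$.

**LEMMA 6.1.** *Under* (C4) *there is a constant $C$ such that, for all large $n$ and all bounded measurable $g$ on $\mathbf Y$,*

$$
E\sup_h|\nu_n(f_hg)|\le Cn^{-1/2}\|g\|_\infty .
$$

PROOF. Fix a sample $i$, sum over its observations, and let the $\varepsilon_k$ be independent random signs. Symmetrization, the contraction principle and desymmetrization [van der Vaart and Wellner (1996), Lemma 2.3.6 and Proposition A.1.10] give, in turn,

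$$
\begin{aligned}
E\sup_h|(\mathbb F_{ni}-F_i)(f_hg)|
&\le2E\sup_h\Big|n_i^{-1}\sum\varepsilon_kf_h(Y_k)g(Y_k)\Big|\\
&\le2\|g\|_\infty\,E\sup_h\Big|n_i^{-1}\sum\varepsilon_kf_h(Y_k)\Big|\\
&\le2\|g\|_\infty\Big\{2E\sup_h|(\mathbb F_{ni}-F_i)f_h|+n_i^{-1/2}F_if_e\Big\}.
\end{aligned}
$$

The last expectation is $O(n_i^{-1/2})$ for any Donsker class (their Lemma 2.3.11). Sum over $i$. □

**PROOF OF THEOREM 4.1.** *Step* 1: *the score.* Let $\Psi_n(\eta)=\nabla\ell_n(\eta)=\mathbb P_n\{z_I(Y,\theta)-m(Y,\eta)\}$. We show that, for any random $\eta=(\theta,\beta)\to_p\eta_0$,

$$
\Psi_n(\eta)=\nu_nS-\{J+o_p(1)\}(\eta-\eta_n)+o_p(n^{-1/2}). \tag{6.3}
$$

Freeze the probabilities $p_i$ at $\eta_n$, and define

$$
U_n(\theta)=\sqrt n\,\mathbb P_n\Big\{z_I(Y,\theta)-\sum_ip_i(Y,\eta_n)z_i(Y,\theta)\Big\}.
$$

With $\eta^u=\eta_n+u(\eta-\eta_n)$, we have the exact identity

$$
\Psi_n(\eta)=n^{-1/2}U_n(\theta)-\Big[\int_0^1\mathbb F_n\sum_iz_i(\cdot,\theta)\nabla p_i(\cdot,\eta^u)^T\,du\Big](\eta-\eta_n).
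$$

The sum in the bracket is continuous in $(\theta,\eta^u)$ and bounded by $2L^2$. By (6.2) and the law of large numbers, the bracket tends in probability to $\bar F\sum_ir_iz_i(z_i-m)^T=J$.

By (2.1), $EU_n(\theta)=0$ for every fixed $\theta\in B$. For fixed $\theta,\theta'\in B$, the increment $U_n(\theta)-U_n(\theta')$ is $n^{-1/2}$ times a sum of independent terms bounded by $2K|\theta-\theta'|^\alpha$. The inequality of Hoeffding (1963) therefore gives, for every $\gamma\ge1$,

$$
E|U_n(\theta)-U_n(\theta')|^\gamma\le C_\gamma|\theta-\theta'|^{\gamma\alpha}.
$$

Kolmogorov's criterion [Kallenberg (2002), Corollary 16.9] states that such a bound, with $\gamma\alpha>d$, makes a sequence of continuous processes asymptotically equicontinuous on cubes. Hence, at the random point $\theta$,

$$
U_n(\theta)=U_n(\theta_0)+o_p(1)=\sqrt n\,\nu_nS+\sqrt n\,\nu_n\{m-m(\cdot,\eta_n)\}+o_p(1).
$$

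The middle term has second moment at most $C\bar F|m-m(\cdot,\eta_n)|^2\to0$. This proves (6.3).

*Step* 2: *the parameter.* Suppose that $\theta\to_p\theta_0$ and that $\beta$ maximizes $\ell_n(\theta,\cdot)$. We claim that $\beta\to_p\beta_0$.

Put $\epsilon_n=|\theta-\theta_0|^{1/2}+n^{-1/4}$. Let $\beta_n+t$ be the point of the segment from $\beta_n$ to $\beta$ with $|t|=\min(\epsilon_n,|\beta-\beta_n|)$. The function $\ell_n(\theta,\cdot)$ is concave, so it is nondecreasing along this segment. Since $\nu_nS=O_p(n^{-1/2})$, (6.3) gives

$$
0\le t^T[\Psi_n(\theta,\beta_n+t)]_2=-t^TJ_{22}t+|t|\,o_p(\epsilon_n).
$$

Thus $t=o_p(\epsilon_n)$. It follows that $\beta=\beta_n+t$ with probability tending to one, which proves the claim.

By (C5), therefore, $\hat\eta_n\to_p\eta_0$. Inserting $\Psi_n(\hat\eta_n)=0$ in (6.3) yields

$$
\hat\eta_n-\eta_n=J^{-1}\nu_nS+o_p(n^{-1/2}). \tag{6.4}
$$

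*Step* 3: *the distribution.* Put $\rho(y,\eta)=p_s(y,\eta)/\{\lambda_sr(y)\}$. Then $\rho(\cdot,\eta_0)=1$ and $\nabla\log\rho=-m(\cdot,\eta)$. By (2.1), $P_n\{f_h\rho(\cdot,\eta_n)\}=(\lambda_{ns}/\lambda_s)G\bar h=0$. With $\eta^u=\eta_n+u(\hat\eta_n-\eta_n)$, definition (1.2) gives the exact identity

$$
\begin{aligned}
\frac{\lambda_{ns}}{\lambda_s}(\mathbb G_nh-Gh)&=\mathbb F_n\{f_h\rho(\cdot,\hat\eta_n)\}\\
&=\nu_n\{f_h\rho(\cdot,\eta_n)\}-\Big[\int_0^1\mathbb F_n\{f_h\,\rho(\cdot,\eta^u)\,m(\cdot,\eta^u)\}\,du\Big]^T(\hat\eta_n-\eta_n).
\end{aligned}\tag{6.5}
$$

All estimates below are uniform in $h$. The $\beta$-block of $m$ has norm at most 1, so $\|\log\rho(\cdot,\eta_n)\|_\infty\le|\beta_n-\beta_0|\to0$. Lemma 6.1 with $g=\rho(\cdot,\eta_n)-1$ shows that the first term on the right of (6.5) is $\nu_nf_h+o_p(n^{-1/2})$.

For the bracket, $L\in L_2(\bar F)$ implies $\max_kL(Y_k)=o_p(\sqrt n)$. Hence, by (6.4),

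$$
\max_{k,u}|\log\rho(Y_k,\eta^u)|\le|\beta_n-\beta_0|+|\hat\eta_n-\eta_n|\max_kL(Y_k)\to_p0 .
$$

Since $f_eL$ is $\bar F$-integrable, this bound and (6.2), applied to $f_e\,m(\cdot,\eta)$, show that the bracket is $\mathbb F_n(f_hm)+o_p(1)$.

Next split $m$ according to whether $L\le n^{1/4}$. By Lemma 6.1, the bounded part contributes $O_p(n^{-1/4})$ to $\nu_n(f_hm)$. The other part contributes at most $(\mathbb P_n+P_n)(f_eL\,1\{L>n^{1/4}\})$, whose mean tends to zero. Also $P_n(f_hm)\to\bar F(f_hm)=G(\bar hm)$. So the bracket is $G(\bar hm)+o_p(1)$.

Now (6.4) and (6.5) give

$$
\hat\theta_n-\theta_0=\nu_n\tilde l_\theta+o_p(n^{-1/2}),\qquad \mathbb G_nh-Gh=\nu_n\tilde l_h+o_p(n^{-1/2}).
$$

*Step* 4: *the limit.* Let $\tilde l$ denote the collection of all the influence functions. By Theorem 3.1, $F_i\tilde l(i,\cdot)=0$ for each $i$, so

$$
\frac1{\sqrt n}\sum_k\tilde l(X_k)=\sqrt n\,\nu_n\tilde l=\sum_i\sqrt{\lambda_{ni}}\,\sqrt{n_i}\,(\mathbb F_{ni}-F_i)\,\tilde l(i,\cdot).
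$$

Each class $\tilde l(i,\cdot)$ is $F_i$-Donsker, because it is built from $\{f_h\}$ and bounded linear combinations of the finitely many coordinates of $S(i,\cdot)$. The samples are independent. The sum therefore converges to a tight centered Gaussian limit with covariance $\sum_i\lambda_iF_i(\tilde l\,\tilde l^T)$, which is (3.2).

Finally, $\sup_hP\tilde l_h^2<\infty$, so (6.1) shows that $(\theta,G)$ is pathwise differentiable in $\mathbb R^d\times\ell^\infty(\mathbf H)$. An estimator of such a parameter is efficient if it is asymptotically linear in the efficient influence functions and has a tight limit [van der Vaart (1998), Sections 25.3 and 25.7]. □

**PROOF OF PROPOSITION 3.1.** Let $\mu$ be the matrix with columns $F_iq_i$. Then $\phi^\star=\phi-\mu\Lambda r\tilde w$ and $G(\phi\tilde w^T)=\mu-A$, so

$$
G(\phi^\star\tilde w^T)=\mu\Lambda M-A. \tag{6.6}
$$

Since $m=(\phi^T,r_1,\dots,r_{s-1})^T$, the blocks of $J$ are

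$$
J_{11}=P(q_Iq_I^T-\phi\phi^T),\qquad (J_{12})_{\cdot j}=\lambda_jA_{\cdot j},\qquad (J_{22})_{ij}=\lambda_iM_{ij}\lambda_j\quad(i,j<s).
$$

Thus the leading $(s-1)\times(s-1)$ block $M_0$ of $M$ is invertible. As $M$ is symmetric and $M\lambda=0$, its range is $\lambda^\perp$. This range contains $\xi$, $G(\bar hr\tilde w)$ and the rows of $A$ and of (6.6). The choice of $M^-$ is therefore immaterial, and we take $M^-=\operatorname{diag}(M_0^{-1},0)$.

Put $Du=u_1-J_{12}J_{22}^{-1}u_2$. The block formulas give $\mathcal I=J_{11}-J_{12}J_{22}^{-1}J_{21}$ and $Dm=\phi-AM^-r\tilde w$. By (6.6) and $MM^-\xi=\xi$,

$$
a_\star=\phi-G\phi-AM^-\xi=Dm-G(Dm).
$$

Hence $DG(\bar hm)=G(ha_\star)$. Block inversion gives $[J^{-1}]_{11}=\mathcal I^{-1}$ and

$$
[J^{-1}v]_1=\mathcal I^{-1}Dv,\qquad u^TJ^{-1}v=u_2^TJ_{22}^{-1}v_2+(Du)^T\mathcal I^{-1}Dv .
$$

Take $u=G(\bar h_1m)$ and $v=G(\bar h_2m)$. Then $u_2^TJ_{22}^{-1}v_2=G(\bar h_1r\tilde w^T)M^-G(\bar h_2r\tilde w)$, and the three formulas follow. □

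**PROOF OF PROPOSITION 4.1.** The expansion (6.3) and the claim in Step 2 use only (C1)–(C3).

(a) Apply (6.3) at the point of the sphere $|\eta-\eta_n|=n^{-1/4}$ where $(\eta-\eta_n)^T\Psi_n(\eta)$ is largest. With probability tending to one, this largest value is negative. By concavity, a maximizer then exists and every maximizer lies inside the sphere.

(b) Let $\theta$ be the point of the segment from $\theta_0$ to $\hat\theta_n$ at distance $\min(n^{-1/4},|\hat\theta_n-\theta_0|)$ from $\theta_0$. Let $\beta$ maximize $\ell_n(\theta,\cdot)$. By Step 2, $\eta=(\theta,\beta)\to_p\eta_0$. For $\theta'$ between $\theta_0$ and $\theta$, concavity gives

$$
\ell_n(\theta',\beta)\le\ell_n^*(\theta')\le\ell_n^*(\theta)=\ell_n(\eta).
$$

Since also $[\Psi_n(\eta)]_2=0$, we get $(\eta-\eta_n)^T\Psi_n(\eta)\ge0$. Then (6.3) forces $\eta-\eta_n=O_p(n^{-1/2})$, so $\theta=\hat\theta_n$ with probability tending to one. □

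## 7. Discussion and further problems

The proof rests on the inner product identity (6.1), the expansion (6.3) and the identity (6.5). It uses no limit theorem or information bound for biased sampling models. The factorization of the likelihood is classical, as are two devices used above: the bound on $\max_kL(Y_k)$ [Owen (1990)] and localization by concavity [see Hjort and Pollard (1993)]. Gilbert's almost sure consistency theorems are separate results, and we have not reproved them.

PROBLEM 7.1 (No constant weight). The unbiased stratum enters through (1.2) and through $r_s>0$. It would be useful to have an equally short treatment of identifiable models in which every weight depends on $\theta$.

PROBLEM 7.2 (Nonuniform smoothness). Like Gilbert's condition (viii), our condition (C1) is uniform in $y$. What integrability of a Hölder constant $K(y)$ is needed for the efficiency statement?

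## REFERENCES

ANDERSON, J. A. (1972). Separate sample logistic discrimination. *Biometrika* **59** 19–35.

BRESLOW, N. E., ROBINS, J. M. and WELLNER, J. A. (2000). On the semi-parametric efficiency of logistic regression under case-control sampling. *Bernoulli* **6** 447–455.

CHEN, J. and LIU, Y. (2013). Quantile and quantile-function estimations under density ratio model. *Ann. Statist.* **41** 1669–1692.

GEYER, C. J. (1994). Estimating normalizing constants and reweighting mixtures in Markov chain Monte Carlo. Technical Report 568, School of Statistics, Univ. Minnesota.

GILBERT, P. B. (2000). Large sample theory of maximum likelihood estimates in semiparametric biased sampling models. *Ann. Statist.* **28** 151–194.

GILBERT, P. B., LELE, S. R. and VARDI, Y. (1999). Maximum likelihood estimation in semiparametric selection bias models with application to AIDS vaccine trials. *Biometrika* **86** 27–43.

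GILL, R. D., VARDI, Y. and WELLNER, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. *Ann. Statist.* **16** 1069–1112.

HIROSE, Y. and LEE, A. (2012). Reparametrization of the least favorable submodel in semi-parametric multisample models. *Bernoulli* **18** 586–605.

HJORT, N. L. and POLLARD, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

KALLENBERG, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer, New York.

LU, G. (2007). Asymptotic theory for multiple-sample semiparametric density ratio models and its application to mortality forecasting. Ph.D. dissertation, Univ. Maryland.

MA, Y., ZHUANG, W. and LIU, H. (2026). Semiparametric efficiency for entropic optimal transport under structured distribution shift. Preprint, arXiv:2611.27261.

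OWEN, A. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18** 90–120.

PRENTICE, R. L. and PYKE, R. (1979). Logistic disease incidence models and case-control studies. *Biometrika* **66** 403–411.

QIN, J. (1998). Inferences for case-control and semiparametric two-sample density ratio models. *Biometrika* **85** 619–630.

QIN, J. and ZHANG, B. (1997). A goodness-of-fit test for logistic regression models based on case-control data. *Biometrika* **84** 609–618.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

VARDI, Y. (1985). Empirical distributions in selection bias models. *Ann. Statist.* **13** 178–203.

ZHUANG, W., YANG, W. and CHEN, J. (2025). Bootstrap consistency for empirical likelihood in density ratio models. Preprint, arXiv:2510.20541.
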